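# COUNTING TRANSPLANTS: *A Pigeonhole Proof of Minimax Optimality for Causal Robust Optimization*

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Causal Robust Optimization (CRO) trains a classifier against a growing collection of representation transplants, and stops when an adversary cannot raise its risk by more than $\epsilon$. The main theorem of Anonymous (2027) states that CRO stops after finitely many rounds with an $\epsilon$-minimax classifier. Its proof applies the Arzelà–Ascoli theorem to the classifiers, extracts a Cauchy subsequence, and uses convergence of the learner's values. We prove the same theorem, under the same hypotheses, by counting. Place a grid on the representation space and record the cell to which each source point is transplanted. There are finitely many such records, and CRO stops as soon as one repeats. The argument takes no limits. It also gives an explicit bound on the number of rounds, which holds even when neither player optimizes exactly.

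## 1 INTRODUCTION

When source data leave the target distribution undetermined, a learner can guard against every target that remains possible. There are usually infinitely many such targets. CRO (Jalaldoust et al., 2024) collects them one at a time, each chosen to be the worst for the current classifier. Its guarantee depends on showing that this process ends.

Anonymous (2027, Theorem 4.1) proves that it does when the candidate targets are generated by *representation transplants*, which are linear maps applied to source representations. That proof follows the learner's classifiers, so it needs compactness in a space of functions. We follow the adversary, whose moves affect the risk through only finitely many vectors.

**Motivating Example.** Suppose a questionnaire has three questions. A transplant relocates their three embeddings and keeps their frequencies and answers. If the adversary places each embedding close to where it placed it in one earlier round, a Lipschitz classifier has almost the same risk on the two placements. The earlier placement is already included in the learner's value. The new one therefore gains almost nothing, and the stopping test succeeds.

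A bounded region admits only finitely many placements at a given resolution, and this proves termination. The reasoning is the familiar one for finite games (McMahan et al., 2003), applied after rounding. It is also related to the packing argument of Mutapcic & Boyd (2009). Section C discusses both.

**Notation.** Norms are Euclidean and logarithms are natural. The indices $s,v\in\{1,\dots,K,\star\}$ denote domains, with $\star$ the target. The index $t$ counts rounds.

## 2 REPRESENTATION TRANSPLANTS

We recall the setting of Anonymous (2027). An input has a representation $X\in\mathcal X\subseteq\mathbb R^d$ and a label $Y\in\{y_0,y_1\}$. The set $\mathcal X$ of representations of possible inputs may be infinite. In domain $s$, the pair $(X,Y)$ has law $P^s$, and $X$ has support $\mathcal X_s\subseteq\mathcal X$. Every source is *observed*. The target is observed if the number $n_\star$ of unlabeled target inputs is positive.

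Fix a latent cardinality $m$. A *tuple* $\theta=(A_1,\dots,A_K,A_\star,D,B)$ consists of matrices $A_s,B\in\mathbb R^{d\times(m-1)}$ and $D\in\mathbb R^{d\times m}$ such that $D^\top B=0$, every $A_s^\top B$ is invertible, and $B$ vanishes in the constant coordinates of the representation. Its transplants are

$$T^\theta_{s\to v}=I_d+B(A_v^\top B)^{-1}(A_s-A_v)^\top. \tag{1}$$

Its abduction and deduction maps are

$$\alpha^\theta_s(x)=\operatorname{softmax}\begin{pmatrix}A_s^\top x\\0\end{pmatrix},\qquad \beta^\theta(x)=\operatorname{sigmoid}(D^\top x).$$

The following collects Assumptions 2.1, 2.2 and 3.4 of that paper.

**Assumption 2.1** (Structural model). *The domains are generated by structural causal models with a common response mechanism and finite input supports. There are an $m$-valued latent variable $U$ and a true tuple $\theta^\circ$ with the following properties. At every supported input of domain $s$, with representation $x$, the posterior of $U$ is $\alpha_s^{\theta^\circ}(x)$, and $\beta^{\theta^\circ}(x)$ lists the probabilities of $y_1$ given the input and each value of $U$. Moreover, $T^{\theta^\circ}_{s\to v}\mathcal X_s=\mathcal X_v$ for all $s,v$.*

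**Definition 2.2** (Feasible tuples). *Given $C_T\ge1$, let $\Theta$ be the set of tuples such that*

- *(i) $\alpha_s^\theta(x)^\top\beta^\theta(x)=P^s(y_1\mid x)$ for all $s\le K$ and $x\in\mathcal X_s$;*
- *(ii) $T^\theta_{s\to v}\mathcal X_s=\mathcal X_v$ for all observed $s,v$;*
- *(iii) $T^\theta_{s\to\star}\mathcal X_s\subseteq\mathcal X$ for all $s\le K$;*
- *(iv) the singular values of every $T^\theta_{s\to v}$ lie in $[C_T^{-1},C_T]$.*

## 3 ALGORITHM AND GUARANTEE

Let $\mathcal H$ be a class of classifiers, each predicting the probability of $y_1$ from the representation. With the losses $\ell(p,y_1)=-\log p$ and $\ell(p,y_0)=-\log(1-p)$, define

$$\mathrm{Risk}(h;\theta)=\frac1K\sum_{s=1}^K\mathbb E_{P^s}\,\ell\big(h(T^\theta_{s\to\star}X),Y\big),\qquad V^\star=\inf_{h\in\mathcal H}\sup_{\theta\in\Theta}\mathrm{Risk}(h;\theta). \tag{2}$$

**Algorithm 1** (CRO). Start from a nonempty finite $\mathcal C_1\subseteq\Theta$ and a tolerance $\epsilon$. In round $t=1,2,\dots$:

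1. The learner chooses $h_t\in\mathcal H$ to minimize $b_t=\max_{\theta\in\mathcal C_t}\mathrm{Risk}(h_t;\theta)$.
2. The adversary chooses $\theta_t\in\Theta$ to maximize $u_t=\mathrm{Risk}(h_t;\theta_t)$.
3. If $u_t\le b_t+\epsilon$, return $h_t$. Otherwise set $\mathcal C_{t+1}=\mathcal C_t\cup\{\theta_t\}$.

Write $N=\sum_{s\le K}|\mathcal X_s|$ for the number of source points and $R$ for the largest of their norms.

**Theorem 3.1** (Minimax optimality). *Suppose Assumption 2.1 holds and $\theta^\circ$ satisfies (iv). Let every $h\in\mathcal H$ be $L$-Lipschitz with values in $[\delta,1-\delta]$, where $0<\delta<1/2$. Let $\epsilon>0$, and suppose both players attain their global optima in each round. Then $\theta^\circ\in\Theta$, and $b_t\le V^\star\le u_t$ in every round. Algorithm 1 stops within $q^{dN}$ rounds, where*

$$q=1+\left\lfloor\frac{2\sqrt d\,C_TRL}{\delta\epsilon}\right\rfloor,$$

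*and its output satisfies $\sup_{\theta\in\Theta}\mathrm{Risk}(h_t;\theta)\le V^\star+\epsilon$.*

This is Theorem 4.1 of Anonymous (2027), with a round bound added. The number $q^{dN}$ counts the ways to assign $N$ points to the $q^d$ cells of a grid, and each round that fails to stop uses a new assignment. The proof is in Section A.1. The same count gives two further statements, proved in Section A.2.

**Corollary 3.2** (Exact termination). *Suppose $n_\star>0$ or $\mathcal X$ is finite. Then the Lipschitz condition and (iv) may be dropped, and Algorithm 1 with $\epsilon=0$ returns a classifier of worst-case risk exactly $V^\star$. It stops within $|\mathcal X_\star|^N$ or $|\mathcal X|^N$ rounds, respectively.*

**Corollary 3.3** (Inexact players). *The bound of $q^{dN}$ rounds holds for arbitrary choices of $h_t\in\mathcal H$ and $\theta_t\in\Theta$. If the choices in the last round are within $e_{\rm lrn}$ and $e_{\rm adv}$ of their optimal values, the output has worst-case risk at most $V^\star+\epsilon+e_{\rm lrn}+e_{\rm adv}$.*

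The round bound is large, but its dependence on the dimension cannot be removed. Section B gives an instance with $N=1$ that takes on the order of $C_T^d$ rounds. Variants of that instance run forever when either (iv) or the Lipschitz condition is dropped.

## 4 CONCLUSION

CRO terminates because the adversary has finitely many moves at the resolution that the classifiers can distinguish. The causal assumptions place the true tuple among the feasible ones. Termination uses only finite source supports, bounded transplants and a uniformly Lipschitz loss. As in the original theorem, the guarantee concerns the transplanted risk (2), which keeps the source input probabilities.

## AI USE STATEMENT

This note was written by an AI model. Its proofs have not been machine-checked.

## A PROOFS OF THE MAIN RESULTS

### A.1 Minimax optimality

*Proof of Theorem 3.1.* The true tuple satisfies (i) by total probability, (ii) and (iii) by the support equalities in Assumption 2.1, and (iv) by hypothesis. Since $\mathcal C_t\subseteq\Theta$ and $h_t\in\mathcal H$,

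$$b_t=\min_{h\in\mathcal H}\max_{\theta\in\mathcal C_t}\mathrm{Risk}(h;\theta)\le V^\star\le\max_{\theta\in\Theta}\mathrm{Risk}(h_t;\theta)=u_t.$$

On stopping, the worst-case risk is therefore $u_t\le b_t+\epsilon\le V^\star+\epsilon$.

It remains to count rounds. By (iv), the $N$ points $T^\theta_{s\to\star}x$, for $s\le K$ and $x\in\mathcal X_s$, lie in the cube $[-C_TR,C_TR]^d$. Partition this cube into $q^d$ cells by cutting each axis into $q$ equal intervals. The *pattern* of $\theta$ records, for each $(s,x)$, the cell containing $T^\theta_{s\to\star}x$. There are at most $q^{dN}$ patterns.

Since $|\partial\ell/\partial p|\le1/\delta$ on $[\delta,1-\delta]$, each function $\ell(h(\cdot),y)$ is $(L/\delta)$-Lipschitz. Within a cell it varies by at most $(L/\delta)\cdot2\sqrt d\,C_TR/q\le\epsilon$. The risk (2) averages these losses with weights that do not depend on $\theta$. Hence, if $\theta_t$ has the same pattern as some $\theta\in\mathcal C_t$, then

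$$u_t=\mathrm{Risk}(h_t;\theta_t)\le\mathrm{Risk}(h_t;\theta)+\epsilon\le b_t+\epsilon, \tag{3}$$

and the algorithm stops. So every round that does not stop adds a new pattern to the collection. The collection starts with at least one pattern, and the algorithm therefore stops by round $q^{dN}$. □

### A.2 Exact termination and inexact players

*Proof of Corollary 3.2.* By (ii) or (iii), respectively, all transplanted source points lie in the finite set $\mathcal X_\star$ or $\mathcal X$. Use the single points of that set as cells. Tuples with the same pattern then have equal risk for every classifier, so (3) holds with $\epsilon=0$. The rest of the proof is unchanged. □

*Proof of Corollary 3.3.* Inequality (3) does not use the optimality of either player, so the count is unchanged. In the last round,

$$\sup_{\theta\in\Theta}\mathrm{Risk}(h_t;\theta)\le u_t+e_{\rm adv}\le b_t+\epsilon+e_{\rm adv}\le V^\star+e_{\rm lrn}+\epsilon+e_{\rm adv}.\qquad\square$$

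This accounting of errors already appears in Anonymous (2027, Section A.5). The corollary adds the termination guarantee.

## B A ONE-POINT EXAMPLE

This section shows the limits of Theorem 3.1 and is not used in its proof.

**The model.** Take $K=1$, $n_\star=0$, $m=d+1$, $\epsilon=0.1$, and the identity representation on $\mathcal X=\mathbb R^d$, which has no constant coordinates. Let $\theta^\circ$ have $A_1=A_\star=B=I_d$ and $D=0$. In both domains, set $X=e_1$, draw $U$ from $\alpha_1^{\theta^\circ}(e_1)$, and let $Y$ be an independent fair coin. Assumption 2.1 holds, and

$$\mathrm{Risk}(h;\theta)=f\big(h(T^\theta_{1\to\star}e_1)\big),\qquad f(p)=-\tfrac12\log\big(p(1-p)\big).$$

The function $f$ is strictly increasing on $[\frac12,\frac34]$, and $f(\frac34)-f(\frac12)=\frac12\log\frac43>\epsilon$.

For invertible $T$, replace $A_1$ by $T^\top$ in $\theta^\circ$. The resulting tuple satisfies (i)–(iii), and (1) gives $T_{1\to\star}=T$ and $T_{\star\to1}=T^{-1}$. By choosing a multiple of an orthogonal matrix for $T$, the adversary can send $e_1$ to any $z$ with $1\le\|z\|\le C_T$ while respecting (iv).

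**The run.** Let $Z$ be a nonempty set of such points, with $e_1\notin Z$. Let $\mathcal H=\{h_z:z\in Z\}$, where $h_z$ takes values in $[\frac12,\frac34]$, equals $\frac34$ exactly at $z$, and equals $\frac12$ on the rest of $Z\cup\{e_1\}$. Start from $\mathcal C_1=\{\theta^\circ\}$, and call $z$ *visited* once a collected tuple sends $e_1$ to it.

By induction, every collected tuple sends $e_1$ into $Z\cup\{e_1\}$. Indeed, while some point of $Z$ is unvisited, the learner's minimizers are the $h_z$ with $z$ unvisited, and $b_t=f(\frac12)$. The adversary must then send $e_1$ to the chosen $z$, giving $u_t=f(\frac34)>b_t+\epsilon$. Once all of $Z$ is visited, $b_t=u_t=f(\frac34)$. Thus all optima are attained, and the run lasts exactly $|Z|+1$ rounds, or forever if $Z$ is infinite.

**Three instances.**

1. Let $Z$ consist of the integer points of norm at most $C_T$, other than $0$ and $e_1$, and let $h_z(x)=\frac12+\frac14\max\{0,1-\|x-z\|\}$. Theorem 3.1 applies with $L=\delta=\frac14$ and $N=R=1$. For fixed $d$, both $|Z|+1$ and $q^d$ have order $C_T^d$ as $C_T\to\infty$.
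2. Without (iv), use the same classifiers with $Z=\mathbb Z^d\setminus\{0,e_1\}$. The algorithm never stops.
3. Without the Lipschitz condition, take $C_T=2$, $Z=\{(1+1/k)e_1:k=1,2,\dots\}$ and $h_z(x)=\frac12+\frac14\mathbf 1\{x=z\}$. Again the algorithm never stops.

## C RELATED WORK

**Causal Robust Optimization.** Jalaldoust et al. (2024) introduced CRO, and Jalaldoust & Bareinboim (2026) state a termination guarantee for an earlier transplant parametrization. We have not examined the proofs given for those formulations. The model, algorithm and theorem treated here are those of Anonymous (2027), and our derivation of $b_t\le V^\star\le u_t$ is the standard one also used there.

The difference lies in termination. That paper establishes total boundedness of the classifiers by Arzelà–Ascoli, bounds the change in risk between two classifiers, and shows that $b_t$ converges monotonically. It then extracts a Cauchy subsequence and reaches a contradiction through an $\epsilon/3$ estimate. Section A.1 keeps one Lipschitz estimate and replaces the other steps by a count of patterns. Inequality (3) involves a single classifier, so classifiers and learner values from different rounds are never compared.

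**Cutting-set methods.** Algorithm 1 belongs to the family of Kelley (1960) and Blankenship & Falk (1976). The usual convergence proof passes to a convergent subsequence of the minimizer's decisions, as in Harwood et al. (2019). Mutapcic & Boyd (2009) obtain an iteration bound by showing that the decisions are separated points of a bounded finite-dimensional set. The idea of combining a Lipschitz bound with a count in a bounded region comes from that line of work. Applied to CRO, these arguments follow the classifiers and so still require compactness of a function class. Counting the adversary's moves requires only a grid in $\mathbb R^d$.

**Strategy generation in games.** The double oracle algorithm terminates on a finite game because each unfinished round adds a new strategy (McMahan et al., 2003). Adam et al. (2021) treat continuous games through weakly convergent subsequences for both players. Our proof borrows the finite-game reasoning, with patterns in place of strategies. We claim no new principle of optimization. The contribution is the observation that rounding the transplanted points reduces the full CRO theorem to this finite case.
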